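# Satisficing and Optimizing at Once: The Critical Margin of Multi-User Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider beam and rate adaptation for $M$ users from ACK/NACK feedback and, more generally, any combinatorial semi-bandit with $d$ independent base arms and assignments of size $M$. Existing satisficing policies keep their cumulative shortfall from a throughput target bounded by taking the target as input and ending exploration once it is met. We show that neither step is needed when the margin $\Delta_\star$ between the optimum and the target exceeds the cost $\kappa$ of probing a single base arm. In beam assignment, $\kappa\le 2/M$. With $D=d/M$, one policy that knows neither the target nor the horizon has satisficing regret $O(D/(\Delta_\star-\kappa))$ for all such targets simultaneously. In the same run, its standard regret is $O(\sqrt{DT})$ and $O(D\log T/\Delta_{\min})$. We prove that all three rates are optimal for policies that meet both objectives. We also determine, for almost every instance, the exact margin at which bounded satisficing regret becomes compatible with learning the optimum. Finally, we show that unmodified combinatorial Thompson sampling has bounded satisficing regret in a network with $B$ base stations whenever $\Delta_\star\ge B/M$.

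## I. Introduction

A millimeter-wave (mmWave) network must select a base station (BS), a beam and a rate for every user equipment (UE). When channel estimation is too expensive, these choices can be learned from ACK/NACK bits. This is a combinatorial multi-armed bandit (CMAB) problem with semi-bandit feedback. The operator has two goals: to fall below a promised throughput as little as possible, and to reach the best throughput the network can deliver.

Özyıldırım, Yaycı, Akturk and Tekin [1] formalized the first goal as *satisficing regret*, the cumulative shortfall of the network-average throughput from a target $\tau_r$. Their policy, SAT-CTS, keeps this quantity bounded when the target is realizable with a positive margin. The bound depends on the smallest gaps of the instance and is exponential in $M$. It also comes at the expense of the second goal: in their experiments, standard regret grows linearly once a satisficing assignment has been found.

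In an ordinary bandit this conflict is unavoidable, because learning the optimum requires revisiting every bad arm forever. A network has another option. It can test one doubtful beam while serving the other UEs well, so that the test need not violate a network-average target. We ask when this option removes the conflict, and at what rates.

We measure throughput in units of the largest rate. Let $\Delta_\star$ be the optimal throughput minus $\tau_r$, and let $D$ be the number of base arms per UE. With $B$ BSs, $K$ beams per BS and $R$ rates, $D=BKR$. Let $\kappa$ be the largest loss caused by forcing one base arm into an otherwise optimized assignment. Our contributions are the following.

1. **One policy for all targets (Theorem 1).** We give a policy that does not use $\tau_r$. Its satisficing regret is $O(D/(\Delta_\star-\kappa))$ for every target with $\Delta_\star>\kappa$, and its standard regret is both minimax optimal and logarithmic. In beam assignment the satisficing bound is $O(BKR/\Delta_\star)$ for all $\Delta_\star\ge 4/M$, with no dependence on $T$, $M$ or any other gap.
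2. **The exact boundary (Theorem 2).** There is an explicit critical margin $\kappa_0\le\kappa$. Below it, bounded satisficing regret forces linear standard regret on another instance. At or above it, the two goals are compatible on almost every instance.
3. **Matching lower bounds (Theorem 3).** The blow-up $D/(\Delta_\star-\kappa)$ is necessary. So is the coefficient of $\log T$ in Theorem 1, although it can be larger by a factor of nearly $M$ than for policies that ignore the target.
4. **Thompson sampling satisfices without a gate (Theorem 4).** Combinatorial Thompson sampling (CTS), the baseline in [1], has bounded satisficing regret once $\Delta_\star\ge B/M$.

Section II reviews earlier work and Section III sets up the problem. Section IV presents the policy and the four theorems. Section V proves Theorem 1, and Section VI concludes. The other proofs are in the appendices.

## II. Related Work

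**Table I. Guarantees when the target is realizable.**

| Work | Combinatorial | Needs no target | Bounded satisficing regret | Logarithmic standard regret |
|---|---|---|---|---|
| SAT-UCB [3] | ✗ | ✗ | ✓ | ✗ |
| SELECT [4] | through its oracle | ✗ | ✓ | ✗ |
| SAT-CTS [1] | ✓ | ✗ | ✓ | ✗ |
| CUCB [13], ESCB [14] | ✓ | ✓ | not shown | ✓ |
| **This work** | ✓ | ✓ | ✓ for $\Delta_\star\ge\kappa$ | ✓ |

Bounded regret with a known optimal value goes back to Bubeck et al. [2], and Michel et al. [3] treated general thresholds. The reduction of Feng et al. [4], applied to CUCB, gives satisficing regret of order $D/\Delta_\star$ up to logarithmic factors. They also prove an $\Omega(K/\Delta_\star)$ lower bound for $K$ arms. Recent work adds nonstationarity [5] and knapsack constraints [6]. The satisficing policies in [1], [3], [4] use the target, and their standard regret guarantees concern non-realizable targets.

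Lenient regret [7] ignores gaps below a given tolerance. Merlis and Mannor show that, in ordinary bandits, minimizing it is incompatible with logarithmic standard regret. Uniform-PAC [8] and uniform last-iterate [9] guarantees cover all tolerances at once. They allow a fixed failure probability, however, and they exclude sublinear expected regret [8, Theorem 1]. All our bounds hold in expectation.

The closest idea to ours is interleaving. Katariya et al. [10] explore one item at a time on a matroid, so as to stay near a supplied baseline with high probability over a known horizon. Their regret bound carries an extra factor of the rank. Hu et al. [11] protect the cumulative reward of a supplied baseline. We use no baseline, allow any family of assignments, and keep the minimax rate. The principle that harmless actions can supply all the needed information also underlies bounded regret in structured bandits [12].

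For standard regret alone, the rates in Theorem 1 are known [13], [16], and independence allows a smaller coefficient of $\log T$ [14], [15]. Our index borrows the non-additive form of ESCB [14] and the exploration function of MOSS [17], [18]; see [19] for an additive combinatorial MOSS. Its approximate maximization by budgeted linear programs follows [20]. CTS is analyzed in [21], [22], and its regret can be exponential in $M$ [23]. We are not aware of an earlier characterization of when combinatorial satisficing and optimizing are compatible.

## III. Problem Formulation

### A. Combinatorial Multi-Armed Bandit Formulation

Let $\mathcal A$ be a set of $d$ base arms. Let $\mathcal S$ be any family of $M$-element subsets of $\mathcal A$, called assignments, that covers $\mathcal A$. Put $D:=d/M$.

Arm $i$ has a known rate $r_i\in(0,1]$ and an unknown success probability $\psi_i\in[0,1]$. In slot $t$ the learner chooses $S_t\in\mathcal S$ and observes a Bernoulli$(\psi_i)$ outcome for each $i\in S_t$. As in [1], outcomes are independent across arms and slots. We may therefore draw in advance an independent i.i.d. sequence of observations for each arm.

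The average throughput of $s$ is
$$g(s)=g(s;\psi):=\frac1M\sum_{i\in s}r_i\psi_i .$$
Let $s^\star$ be a maximizer, not necessarily unique. Write $g^\star:=g(s^\star)$, $\Delta_s:=g^\star-g(s)$ and $\Delta_\star:=g^\star-\tau_r$. Let $\Delta_{\min}$ be the smallest positive $\Delta_s$. The expected satisficing and standard regrets are
$$R^S(T):=\mathbb E\sum_{t\le T}[\Delta_{S_t}-\Delta_\star]_+,\qquad R^{\rm std}(T):=\mathbb E\sum_{t\le T}\Delta_{S_t}.$$
A policy is *consistent* if $R^{\rm std}(T)=o(T^a)$ for all $a>0$ and all $\psi\in(0,1)^{\mathcal A}$. The letter $C$ denotes universal constants, and $\log_+x:=\max\{0,\log x\}$.

### B. Beam and Rate Assignment

In the *beam assignment* family of [1], a base arm is a tuple (UE, BS, beam, rate). An assignment contains one arm for each UE and at most $N_{{\rm RF},b}\ge1$ arms of BS $b$, where $\sum_bN_{{\rm RF},b}\ge M$.

### C. Probing Cost and Critical Margin

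Let $s^{(i)}$ be a best assignment containing arm $i$. Define
$$\kappa_i:=\Delta_{s^{(i)}},\qquad \kappa:=\max_i\kappa_i .$$
We call $\kappa$ the *probing cost*.

In beam assignment, $\kappa\le2/M$. To see this, start from $s^\star$ and give arm $i$ to its UE. If the BS of $i$ is now overloaded, move one of its other UEs to the RF chain just vacated. At most two UEs change.

Let $H(x):=\{i:\kappa_i>x\}$. Thus $H(\Delta_\star)$ consists of the arms that cannot be played without missing the target. Let $\psi^H$ be $\psi$ with the coordinates in $H$ replaced by $1$. The *critical margin* is
$$\kappa_0:=\min\Big\{x\ge0:\ \max_s g\big(s;\psi^{H(x)}\big)=g^\star\Big\}\le\kappa .$$

The two quantities can differ only because success probabilities are capped at one. They coincide if some arm with $\kappa_i=\kappa$ satisfies $r_i(1-\psi_i)>M\kappa$. For an ordinary bandit ($M=1$, unit rates, all $\psi_i<1$), both equal the largest gap.

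## IV. Target-Free Adaptation via Single-Probe Optimism

### A. Algorithm Description

Let $n_i(t)$ be the number of plays of arm $i$ before slot $t$. Let $\hat\psi_{i,n}$ be the mean of its first $n$ observations, with $\hat\psi_{i,0}:=0$. Let $\hat g(s,t)$ be $g(s;\cdot)$ evaluated at the current empirical means.

The *level* and *radius* of arm $i$ are
$$\ell_i(t):=\lfloor\log_4(n_i(t)+1)\rfloor,\qquad v_i(t):=2^{-\ell_i(t)}.$$
An arm is played at most $3\cdot4^\ell$ times while at level $\ell$. For an assignment, put
$$\ell(s,t):=\min_{i\in s}\ell_i(t),\qquad \phi(s,t):=\Big(\frac1M\sum_{i\in s}v_i(t)^{4/3}\Big)^{3/4}.$$
Finally, let
$$u_\ell:=\frac{2^{-\ell}}{\sqrt M},\qquad \beta_t(\ell):=10\,u_\ell\sqrt{\log_+(t\,u_\ell^2/D)} .$$
Note that $\beta_t(\ell+1)\le\beta_t(\ell)/2$.

> **Algorithm 1: Single-Probe Optimism (SPO).** For $t=1,2,\dots$
> 1. Play $S_t\in\arg\max_{s\in\mathcal S}\big\{\hat g(s,t)+10\,\phi(s,t)+\beta_t(\ell(s,t))\big\}$.
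> 2. Observe the outcomes and update the counts and empirical means.

The bonus $\phi$ rewards exploring many arms in parallel, and it never grows with time. Its exponent exceeds $1$, which avoids a union bound over the arms of $s$, and is below $2$, which avoids a logarithm when the bonuses are summed.

The bonus $\beta_t$ does grow with time, but only the least observed arm of an assignment earns it. Late in the run, SPO therefore picks one arm to probe and surrounds it with the best companions it knows.

### B. Time Complexity Analysis

Exact maximization is not required. Let $\bar v(s,t):=\frac1M\sum_{i\in s}v_i(t)$, which is at most $\phi(s,t)$. Put
$$\lambda:=\sqrt{\tfrac12\log M},\qquad \Psi(s,t):=\min\{10\,\phi(s,t),\ \lambda\bar v(s,t)\}.$$
Write $J_t:=\ell(S_t,t)$. An implementation has *slack* $\Lambda\ge1$ if, for all $t$ and $s$,
$$\hat g(S_t,t)+\Lambda\big(\phi(S_t,t)+u_{J_t}\big)+\beta_t(J_t)\ \ge\ \hat g(s,t)+\Psi(s,t)+\beta_t(\ell(s,t)).\tag{1}$$
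Algorithm 1 itself has slack $10$.

**Proposition 1.**

(a) For any $\mathcal S$, slack $\max\{1,\lambda\}$ is achieved with $d$ linear maximizations over $\mathcal S$ per slot.

(b) For beam assignment with $M\ge B^3$, slack $30$ is achieved in polynomial time.

The proof is in Appendix A. Using (a) when $M<B^3$, beam assignment always has a polynomial-time implementation with $\Lambda^2\le C\log(2B)$.

### C. Main Regret Bounds and Their Discussion

**Theorem 1.** For every family $\mathcal S$, instance $\psi$, target $\tau_r$ and horizon $T$, SPO with slack $\Lambda$ satisfies the following.

(i) If $\Delta_\star>\kappa$, then
$$R^S(\infty)\le\frac{C\Lambda^2D}{\Delta_\star-\kappa}.$$
If $\Delta_\star=\kappa$, then $R^S(\infty)$ is still finite.

(ii) If $\Delta_\star>0$, then
$$R^S(T)\le\frac{CD}{\Delta_\star}\Big(\Lambda^2+\log_+\frac{T\Delta_\star^2}{D}\Big).$$

(iii) In all cases,
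$$R^{\rm std}(T)\le C\min\Big\{\Lambda\sqrt{DT},\ \frac{D}{\Delta_{\min}}\Big(\Lambda^2+\log_+\frac{T\Delta_{\min}^2}{D}\Big)\Big\}.$$

Since SPO never reads $\tau_r$, these statements all describe the same run. Part (iii) also covers non-realizable targets, for which the bound in [1] is $O(\log^2T)$. The next result shows that a margin condition cannot be removed and identifies the exact one.

**Theorem 2.** Fix $\mathcal S$ and $\tau_r$. Policies may depend on $\tau_r$.

(a) Let $\psi\in(0,1)^{\mathcal A}$ satisfy $0\le\Delta_\star<\kappa_0$. There are $\psi'\in(0,1)^{\mathcal A}$ and $c_1,c_2>0$ such that, for every policy and every $T$,
$$R^{\rm std}_{\psi'}(T)\ \ge\ c_1T\,e^{-c_2R^S_\psi(T)}-c_2R^S_\psi(T).$$
Hence bounded satisficing regret on $\psi$ forces linear standard regret on $\psi'$, and every consistent policy has $R^S_\psi(T)=\Omega(\log T)$.

(b) There is a policy with $R^{\rm std}(T)=O(\log^2T)$ on every instance and with $R^S(\infty)<\infty$ on every instance that satisfies $\Delta_\star\ge\kappa_0$ and lies outside a finite union of hyperplanes.

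The rates in Theorem 1 cannot be improved over general families.

**Theorem 3.** There is a universal $c>0$ for which the following hold.

(a) Let $M\ge16$, $K\ge2$, $0<\eta\le1/80$ and $16\eta/M\le\kappa\le1/2$. There are a family with $D=K+1$ and a target such that every consistent policy has $R^S(\infty)\ge cD/\eta$ on some instance with probing cost $\kappa$ and margin $\Delta_\star=\kappa+\eta$.

(b) Let $M\ge3$, $L\ge1$ and $0<\kappa\le1/(4M)$. There are a family with $D=\Theta(L)$, an instance with probing cost $\kappa=\Delta_{\min}$, and a target with $\Delta_\star=5\kappa/4$, on which every consistent policy with $R^S(\infty)<\infty$ has
$$\liminf_{T\to\infty}\frac{R^{\rm std}(T)}{\log T}\ge\frac{cD}{\Delta_{\min}}.$$

The proof of (a) also gives the usual lower bounds $\Omega(D/\Delta_\star)$ and $\Omega(\sqrt{DT})$ for arbitrary policies, already with one BS and one rate.

Without the satisficing requirement, the coefficient of $\log T$ can be made $O\big(D\log^2M/(M\Delta_{\min})\big)$ in our normalization [15]. By (b), satisficing can therefore cost a factor of order $M/\log^2M$ in this coefficient. It costs only a constant factor in the minimax rate.

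Our last result concerns CTS. This policy draws independent samples $\theta_i(t)$ from the Beta posteriors under uniform priors and plays a maximizer of $g(s;\theta(t))$.

**Theorem 4.** In beam assignment with a unique optimal assignment, CTS has $R^S(\infty)<\infty$ for every target with $\Delta_\star\ge B/M$.

The UE-scaling experiments of [1] use $B=3$ and $\Delta_\star\approx0.13$ in our units. They meet the margin condition of Theorem 1(i) for the tested sizes $M\ge20$, and that of Theorem 4 for $M\ge50$.

## V. Regret Analysis of SPO

### A. Technical Lemmas

For an arm $i$ and a level $\ell\ge0$, let
$$Z_{i,\ell}:=2^\ell\sup_{n\ge4^\ell-1}|\hat\psi_{i,n}-\psi_i| .$$
These variables are independent across arms. The estimation error of arm $i$ in slot $t$ is at most $v_i(t)Z_{i,\ell_i(t)}$.

**Lemma 1.** For $x\ge0$, $\ \mathbb P(Z_{i,\ell}>x)\le3e^{-x^2}$ and $\mathbb E[Z_{i,\ell}-x]_+\le3e^{-x^2}$.

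*Proof.* For $y>0$, Hoeffding's lemma shows that $\exp(\pm4yn(\hat\psi_{i,n}-\psi_i)-2ny^2)$ are supermartingales in $n$. Ville's inequality gives, for $n_0\ge1$,
$$\mathbb P\Big(\sup_{n\ge n_0}|\hat\psi_{i,n}-\psi_i|>y\Big)\le2e^{-2n_0y^2}.\tag{2}$$
For $\ell\ge1$, take $n_0=4^\ell-1\ge4^\ell/2$ and $y=2^{-\ell}x$. For $\ell=0$, use $Z_{i,0}\le1$ and $3/e>1$. The second claim follows from $\int_x^\infty e^{-y^2}dy\le e^{-x^2}$. ∎

The next lemma is the main concentration result. Whatever the sample counts, $\Psi$ covers the error of an assignment up to a remainder that depends only on its least observed arm and is damped by $\sqrt M$.

**Lemma 2.** There are random variables $W_{s,\ell}\ge0$ with $\mathbb P(W_{s,\ell}>6+y)\le e^{-y^2/12}$ for all $y\ge0$, such that for all $s$ and $t$,
$$|\hat g(s,t)-g(s)|\le\Psi(s,t)+2u_{\ell(s,t)}W_{s,\ell(s,t)}.$$

*Proof.* Define
$$V_{s,\ell}:=\frac1{\sqrt M}\sup_{x\ge0}\sum_{i\in s}\Big([Z_{i,\ell}-x]_+-\mathbb E[Z_{i,\ell}-x]_+\Big)\ \ge0 .$$
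Write $[Z-x]_+=\int_x^\infty\mathbf 1\{Z>y\}\,dy$, and bound the expected absolute value of each centered sum of indicators by its standard deviation. This gives
$$\mathbb EV_{s,\ell}\le\int_0^\infty\sqrt{3e^{-y^2}}\,dy\le3 .$$

For concentration we use the symmetrization argument of [24]. The function $\sqrt M\,V_{s,\ell}$ is $1$-Lipschitz in each of its $M$ independent arguments. Let $Z$ be one of them and $Z'$ an independent copy. By Jensen's inequality and symmetry, the corresponding Doob martingale difference has conditional moment generating function at most $\mathbb E\cosh(\theta|Z-Z'|)$. Lemma 1 gives $\mathbb P(|Z-Z'|>x)\le6e^{-x^2}$, so $\mathbb E|Z-Z'|^{2p}\le6\,p!$. Since $(2p)!\ge2^p(p!)^2$,
$$\mathbb E\cosh(\theta|Z-Z'|)\le1+\sum_{p\ge1}\frac{6\,\theta^{2p}}{2^p\,p!}\le e^{3\theta^2}.$$
Hence $\mathbb Ee^{\theta(V_{s,\ell}-3)}\le e^{3\theta^2}$ for $\theta\ge0$. Put
$$W_{s,\ell}:=3+\sum_{j\ge0}2^{-j-1}V_{s,\ell+j}.$$
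By convexity, $\mathbb Ee^{\theta(W_{s,\ell}-6)}\le e^{3\theta^2}$. The tail bound follows from Chernoff's method.

Now fix $s$ and $t$. Let $h=\ell(s,t)$, and let $x_\ell\ge0$ be arbitrary thresholds. Using $Z\le x+[Z-x]_+$ and Lemma 1,
$$\begin{aligned}|\hat g(s,t)-g(s)|&\le\frac1M\sum_{i\in s}v_ix_{\ell_i}+\sum_{\ell\ge h}\frac{2^{-\ell}}M\sum_{i\in s}[Z_{i,\ell}-x_\ell]_+\\&\le\frac1M\sum_{i\in s}v_ix_{\ell_i}+3\sum_{\ell\ge h}2^{-\ell}e^{-x_\ell^2}+2u_h(W_{s,h}-3).\end{aligned}$$
This holds pathwise, so the thresholds may depend on the data. We make two choices.

If $x_\ell=\lambda$, the first two terms sum to $\lambda\bar v(s,t)+6u_h$.

Alternatively, put $y_\ell=2^{-\ell}/\phi(s,t)$ and $x_\ell=y_\ell^{1/3}$. The first term then equals $\phi(s,t)$. The second equals $3\phi(s,t)\sum_{\ell\ge h} y_\ell e^{-y_\ell^{2/3}}$, and
$$\sum_\ell y_\ell e^{-y_\ell^{2/3}}\le\sum_\ell2\int_{y_\ell/2}^{y_\ell}e^{-y^{2/3}}dy\le2\,\Gamma(5/2)<3 .$$
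So the first two terms sum to at most $10\phi(s,t)$. Taking the better choice proves the lemma. ∎

**Lemma 3.** Let $a,\eta>0$ and $a_\ell=a2^{-\ell}$. Let $\omega_\ell,\xi_\ell\ge0$ be random variables with $\mathbb E[\omega_\ell\xi_\ell]\le A$ and $\mathbb E[\omega_\ell\xi_\ell^3]\le A$. Then
$$\sum_{\ell\ge0}a_\ell^{-2}\,\mathbb E\big[\omega_\ell[a_\ell\xi_\ell-\eta]_+\big]\le4A/\eta .$$

*Proof.* For $y\ge0$ we have $[y-\eta]_+\le\min\{y,y^3/\eta^2\}$. The sum is thus at most $A\sum_{a_\ell\ge\eta}a_\ell^{-1}+A\eta^{-2}\sum_{a_\ell<\eta}a_\ell$. Each of these two terms is at most $2A/\eta$. ∎

### B. Regret Decomposition

Let $I_t\in S_t$ be an arm of level $J_t$. We call it the *probe* of slot $t$. Define
$$\begin{aligned}G_t&:=|\hat g(S_t,t)-g(S_t)|+\Lambda\big(\phi(S_t,t)+u_{J_t}\big),\\F_t&:=\sup_{\ell\ge0}\big[2u_\ell W_{s^\star,\ell}-\beta_t(\ell)\big]_+,\\\xi_{i,\ell}&:=\max_{0\le h\le\ell}\big[16W_{s^{(i)},h}^2-(\ell-h)\big]_+^{1/2}.\end{aligned}$$
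Bounding the maximum by a sum and using the tail bound of Lemma 2,
$$\mathbb E\,\xi_{i,\ell}^3\le\sum_{j=0}^{\ell}\mathbb E\Big[64W_{s^{(i)},\ell-j}^3\,\mathbf 1\{16W_{s^{(i)},\ell-j}^2>j\}\Big]\le C.\tag{3}$$

The first inequality below is the usual consequence of optimism. The second replaces its only growing term by the probing cost.

**Lemma 4.** In every slot,
$$\Delta_{S_t}\le G_t+F_t+\beta_t(J_t),\tag{4}$$
$$\Delta_{S_t}\le\kappa+G_t+F_t+u_{J_t}\xi_{I_t,J_t}.\tag{5}$$

*Proof.* For any $s$, with $h=\ell(s,t)$, inequality (1) and Lemma 2 give
$$g(s)-g(S_t)\le G_t+\beta_t(J_t)-\beta_t(h)+2u_hW_{s,h}.\tag{6}$$
Taking $s=s^\star$ proves (4).

Now take $s=s^{(I_t)}$. Then $g(s)\ge g^\star-\kappa$, and $h\le J_t$ because $I_t\in s$. There are three cases.

*Case 1: $h=J_t$.* The two $\beta_t$ terms in (6) cancel. Since $2W_{s,h}\le\xi_{I_t,J_t}$, inequality (5) follows.

*Case 2: $h<J_t$ and $\beta_t(h)\ge4u_hW_{s,h}$.* Since $\beta_t(J_t)\le\beta_t(h)/2$, the right side of (6) is at most $G_t$. Again (5) follows.

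*Case 3: $h<J_t$ and $\beta_t(h)<4u_hW_{s,h}$.* Here $100\log(tu_h^2/D)<16W_{s,h}^2$. As $u_{J_t}^2=4^{h-J_t}u_h^2$,
$$100\log(tu_{J_t}^2/D)<16W_{s,h}^2-(J_t-h).$$
Hence $\beta_t(J_t)\le u_{J_t}\xi_{I_t,J_t}$, and (5) follows from (4). ∎

### C. Bounding the Terms

For a nonnegative process $X=(X_t)$ and $\eta>0$, write
$$\mathcal N_\eta(X):=\mathbb E\sum_{t=1}^\infty[X_t-\eta]_+ .$$
We use $\mathcal N_{\eta+\eta'}(X+X')\le\mathcal N_\eta(X)+\mathcal N_{\eta'}(X')$ and $\mathcal N_\eta(\Lambda X)=\Lambda\,\mathcal N_{\eta/\Lambda}(X)$. We also use the count
$$\#\{t:(I_t,J_t)=(i,\ell)\}\le3\cdot4^\ell=\frac{3}{Mu_\ell^2}.\tag{7}$$

**Lemma 5.** For all $\eta>0$,
$$\mathcal N_\eta(u_J\xi_{I,J})\le\frac{CD}{\eta},\qquad\mathcal N_\eta(G)\le\frac{C\Lambda^2D}{\eta},\qquad\mathcal N_\eta(F)\le\frac{CD}{\eta}.$$

*Proof.* *The probe term.* By (7), (3) and Lemma 3,
$$\mathcal N_\eta(u_J\xi_{I,J})\le\frac3M\sum_{i\in\mathcal A}\sum_\ell u_\ell^{-2}\,\mathbb E[u_\ell\xi_{i,\ell}-\eta]_+\le\frac{CD}\eta .$$
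Replacing $\xi$ by $1$ gives $\mathcal N_\eta(u_J)\le CD/\eta$.

*The term $G$.* By convexity,
$$\big[|\hat g(S_t,t)-g(S_t)|-\eta\big]_+\le\frac1M\sum_{i\in S_t}\big[v_i(t)Z_{i,\ell_i(t)}-\eta\big]_+ .$$
The expected sum over $t$ is at most $\frac3M\sum_i\sum_\ell4^\ell\,\mathbb E[2^{-\ell}Z_{i,\ell}-\eta]_+$. By Lemmas 1 and 3, this is at most $CD/\eta$.

Next suppose that $\phi:=\phi(S_t,t)>\eta$. Arms with $v_i\le\eta/2$ contribute at most half of $\phi^{4/3}$, so
$$\phi\le\eta^{-1/3}\phi^{4/3}\le\frac{2\eta^{-1/3}}M\sum_{i\in S_t}v_i^{4/3}\,\mathbf 1\{v_i>\eta/2\}.$$
The sum of $\phi$ over these slots is therefore at most
$$6D\eta^{-1/3}\sum_{\ell:\,2^\ell<2/\eta}2^{2\ell/3}\le\frac{CD}{\eta}.$$
Combining the three parts of $G$ by subadditivity and scaling proves its bound.

*The term $F$.* Write $W_\ell=W_{s^\star,\ell}$. If $\beta_t(\ell)<2u_\ell W_\ell$, then $t<Du_\ell^{-2}e^{W_\ell^2/25}$. Hence
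$$\mathcal N_\eta(F)\le D\sum_\ell u_\ell^{-2}\,\mathbb E\Big[e^{W_\ell^2/25}\,[2u_\ell W_\ell-\eta]_+\Big].$$
Since $1/25<1/12$, Lemma 2 gives $\mathbb E[e^{W_\ell^2/25}(W_\ell+W_\ell^3)]\le C$. Lemma 3 completes the proof. ∎

### D. Proof of Theorem 1

**Part (i).** Let $\eta=\Delta_\star-\kappa>0$. By (5) and Lemma 5,
$$R^S(\infty)\le\mathcal N_\eta(G+F+u_J\xi_{I,J})\le C\Lambda^2D/\eta .$$
Suppose instead that $\Delta_\star=\kappa$. If no gap exceeds $\kappa$, the regret is zero. Otherwise let $\kappa'$ be the smallest gap that does. Then $[\Delta_s-\kappa]_+\le2[\Delta_s-(\kappa+\kappa')/2]_+$ for all $s$, and the previous bound applies.

**Part (ii).** Fix $\eta>0$ and put $L=1+\log_+(T\eta^2/D)$. By (7),
$$\sum_{t\le T}[\beta_t(J_t)-\eta]_+\le3D\sum_\ell u_\ell^{-2}[\beta_T(\ell)-\eta]_+ .$$
If $u_\ell\le\eta$, then $\beta_T(\ell)\le10\sqrt L\,u_\ell$. Among these levels only those with $u_\ell>\eta/(10\sqrt L)$ contribute, and they add at most $200L/\eta$ to the sum over $\ell$.

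If $u_\ell>\eta$, then
$$\beta_T(\ell)\le10u_\ell\sqrt{L+2\log(u_\ell/\eta)}\le10u_\ell\sqrt{2Lu_\ell/\eta}.$$
These levels add at most $C\sqrt L/\eta$.

Apply this estimate and Lemma 5 with $\eta/3$ in place of $\eta$. By (4), for every $\eta>0$,
$$\mathbb E\sum_{t\le T}[\Delta_{S_t}-\eta]_+\le\frac{CD}\eta\Big(\Lambda^2+\log_+\frac{T\eta^2}D\Big).\tag{8}$$
Taking $\eta=\Delta_\star$ proves (ii).

**Part (iii).** For the first bound, use $\Delta_s\le\eta+[\Delta_s-\eta]_+$ and (8) with $\eta=\Lambda\sqrt{D/T}$. For the second, use $\Delta_s\le2[\Delta_s-\Delta_{\min}/2]_+$ and (8) with $\eta=\Delta_{\min}/2$. ∎

### E. Discussion on the Theoretical Analysis

Independence across arms supplies the factor $1/\sqrt M$ in Lemma 2, and through it the dependence on $D$ rather than $d$. The universal constants are not optimized, and we report no experiments.

When $\kappa_0\le\Delta_\star<\kappa$, Theorem 2(b) gives boundedness without a rate, and its policy uses the target. Theorem 4 is also qualitative. The families in Theorem 3(a) and (b) are not beam assignment families, so for beam assignment the coefficient of $\log T$ and the behavior very close to $\kappa$ may be improvable.

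## VI. Conclusion and Future Research

In a combinatorial semi-bandit, the critical margin decides whether satisficing requires giving up the optimum. Above the probing cost, one policy meets every target at the optimal horizon-free rate while continuing to optimize. For beam assignment both quantities are at most $2/M$, so the range of targets that force a choice shrinks as the network grows.

It remains open to find a polynomial-time implementation with constant slack from a linear oracle alone, to obtain a sharp rate in Theorem 4, and to treat blockage that is correlated across UEs.

## Appendix A: Proof of Proposition 1

We need a standard flow decomposition.

**Lemma 6.** Suppose that beam assignments $s$ and $s'$ differ on more than $B$ UEs. These UEs can be split into nonempty sets $U_1,U_2$ such that $h_1,h_2\in\mathcal S$, where $h_j$ follows $s'$ on $U_j$ and $s$ elsewhere. Moreover, $\mathbf 1_{h_1}+\mathbf 1_{h_2}=\mathbf 1_s+\mathbf 1_{s'}$.

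*Proof.* The identity holds for any split. For each differing UE, draw an arc from its BS under $s$ to its BS under $s'$, allowing loops.

If there is a directed cycle, let $U_1$ be a simple one. Then $h_1$ has the BS loads of $s$, and $h_2$ has those of $s'$.

Otherwise let $U_1$ be a maximal path. Its first BS has no incoming arc, so its load is strictly smaller under $s'$ than under $s$. Its last BS has no outgoing arc, so its load is strictly larger under $s'$. Every load under $h_1$ or $h_2$ therefore lies between the loads under $s$ and $s'$.

In both cases $|U_1|\le B$, so $U_2$ is nonempty. ∎

**Part (a).** For each arm $i$, maximize the linear function
$$\hat g(s,t)+\lambda\bar v(s,t)+\beta_t(\ell_i(t))\,\mathbf 1\{i\in s\},$$
and play the solution with the largest value. Since $\beta_t(\ell(s,t))=\max_{i\in s}\beta_t(\ell_i(t))$, this solution maximizes $\hat g+\lambda\bar v+\beta_t(\ell(\cdot,t))$. Now (1) follows from $\bar v\le\phi$.

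**Part (b).** The UE and RF-chain constraints define a polytope $P$. By total unimodularity, its vertices are the assignments. By Lemma 6, the endpoints of an edge of $P$ differ on at most $B$ UEs.

Let $w_j=2^{-\lfloor4\ell_j/3\rfloor}\in[v_j^{4/3},2v_j^{4/3})$ and $w(s)=\sum_{j\in s}w_j$. For each arm $i$, let $P_i$ be the face of $P$ on which $x_i=1$ and $x_j=0$ whenever $\ell_j<\ell_i$.

For each $\omega=2^qw_i$ with integer $0\le q\le\log_2M$, maximize $\hat g$ over $P_i\cap\{w\cdot x\ge\omega\}$. If this linear program is feasible, an optimal vertex lies on an edge or at a vertex of $P_i$. Keep as a *candidate* the endpoint $s'$ with the larger $\hat g$. Then $\hat g(s',t)$ is at least the value of the program, $w(s')\ge\omega-Bw_i$, and $\ell(s',t)=\ell_i$.

Given any $s$, choose $i\in s$ of lowest level and $\omega$ with $\omega\le w(s)<2\omega$. The corresponding candidate satisfies $\hat g(s',t)\ge\hat g(s,t)$ and
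$$M\phi(s,t)^{4/3}\le2\omega\le4M\phi(s',t)^{4/3}+4Bv_i^{4/3}.$$
Since $M\ge B^3$, we have $(B/M)^{3/4}v_i\le u_{\ell_i}$. Hence $\phi(s,t)\le3\big(\phi(s',t)+u_{\ell_i}\big)$. The candidate that maximizes the left side of (1) with $\Lambda=30$ therefore satisfies (1). ∎

## Appendix B: Proof of Theorem 2

Write $H=H(\Delta_\star)$. Here and in Appendix C we use two standard facts [25, Chapters 14–15].

- The KL divergence between the laws of the history under $\psi$ and $\psi'$ is $\sum_i\mathbb E_\psi[n_i]\,{\rm kl}(\psi_i,\psi_i')$, where $n_i$ counts the plays of arm $i$. Also, ${\rm kl}(p,q)\le(p-q)^2/(q(1-q))$.
- The Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-{\rm KL}(\mathbb P,\mathbb P')}$ for every event $E$.

**Part (a).** Since $\Delta_\star<\kappa_0$, we can raise the coordinates in $H$ to obtain $\psi'\in(0,1)^{\mathcal A}$ whose optimal value is $g^\star+\delta'$, with $\delta'>0$.

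Let $N$ count the slots up to $T$ in which $S_t$ meets $H$. Under $\psi$, each such slot has shortfall at least $\delta:=\min_{i\in H}\kappa_i-\Delta_\star>0$. So $\mathbb E_\psi N\le R^S_\psi(T)/\delta$. The divergence between the two histories is at most $\gamma\,\mathbb E_\psi N$, where $\gamma=M\max_i{\rm kl}(\psi_i,\psi_i')$.

Under $\psi'$, each slot that avoids $H$ costs at least $\delta'$. The Bretagnolle–Huber and Markov inequalities give
$$R^{\rm std}_{\psi'}(T)\ge\frac{\delta'T}2\,\mathbb P_{\psi'}(N\le T/2)\ge\frac{\delta'T}4e^{-\gamma R^S_\psi(T)/\delta}-\frac{\delta'}\delta R^S_\psi(T).$$

**Part (b).** Call arm $i$ *trusted* in slot $t$ if $n_i(t)\ge\log^2(t+1)$. Let $\tilde\psi_i$ be the empirical mean if $i$ is trusted, and $1$ otherwise. Let $U_t$ maximize $g(\cdot;\tilde\psi)$. The policy follows the first applicable rule.

1. If an assignment with $\hat g(s,t)\ge\tau_r$ contains an untrusted arm, play it.
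2. If all arms of $U_t$ are trusted, play $U_t$.
3. Play an assignment containing a least played arm of $\mathcal A$.

Rules 1 and 3 always play an untrusted arm, so they are used $O(d\log^2T)$ times up to slot $T$.

Fix $0<\varepsilon<\Delta_{\min}/2$. Let $N\ge1$ be the smallest integer such that $|\hat\psi_{i,n}-\psi_i|\le\varepsilon$ for all $i$ and all $n\ge N$. By (2), $N$ has an exponential tail.

Call slot $t$ *exceptional* if $\log^2(t+1)<N$, or if an arm with fewer than $N$ observations is played in it. There are at most $e^{\sqrt N}+dN$ such slots, and this number has finite expectation. In every other slot, all trusted arms and all played arms are estimated within $\varepsilon$.

In a non-exceptional slot, Rule 2 gives
$$g(U_t)\ge g(U_t;\tilde\psi)-\varepsilon\ge g(s^\star;\tilde\psi)-\varepsilon\ge g^\star-2\varepsilon,$$
so $U_t$ is optimal. This proves the standard regret bound.

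Now let $\Delta_\star\ge\kappa_0$. Outside finitely many hyperplanes, no assignment has $g(s)=\tau_r$, and every $s$ meeting $H$ has $g(s;\psi^H)<g^\star$. Choose $\varepsilon$ so small that all these differences exceed $2\varepsilon$. In non-exceptional slots, Rules 1 and 2 then cause no shortfall.

Suppose that Rule 3 is used in a non-exceptional slot. The least played arm has at least $N$ observations, so all arms are estimated within $\varepsilon$. Every assignment that meets the target thus has $\hat g\ge\tau_r$. As Rule 1 did not apply, every arm outside $H$ is trusted. As Rule 2 did not apply, $U_t$ meets $H$. Therefore
$$g(U_t;\tilde\psi)\le g(U_t;\psi^H)+\varepsilon<g^\star-\varepsilon\le g(s^\star;\tilde\psi),$$
which contradicts the choice of $U_t$. Only exceptional slots contribute to $R^S$. ∎

## Appendix C: Proof of Theorem 3

**Part (a).** Take $M$ groups of $K$ arms, and let $\mathcal P$ consist of all choices of one arm per group. Add one assignment $s_0$ made of $M$ new arms. All rates are $1$. Put
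$$\delta=\frac{\eta}{1/8-1/M}\le16\eta\le\frac15,\qquad\tau_r=\frac14+\frac{7\delta}8 .$$
In each group, one uniformly chosen *good* arm has mean $1/4+\delta$, and the others have mean $1/4$. The arms of $s_0$ have mean $1/4+\delta+\kappa-\delta/M$. Then $s_0$ is optimal, the probing cost is $\kappa$, and $\Delta_\star=\kappa+\eta$.

A consistent policy plays in $\mathcal P$ infinitely often, almost surely, on every instance in $(0,1)^{\mathcal A}$. Otherwise, for some $t_0$, only $s_0$ is played after slot $t_0$ with positive probability. This event involves finitely many observations of the arms of $\mathcal P$. It keeps positive probability when their means are raised to an interior value above those of $s_0$, and the regret is then linear.

Consider the first $N=\lfloor K/(48\delta^2)\rfloor\ge1$ plays in $\mathcal P$. The outcomes of $s_0$ do not depend on the good arms, so we treat them as internal randomness of the policy.

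Fix a group and the good arms of all other groups. Let $N_k$ count the uses of arm $k$ of this group among the $N$ plays. Let $\mathbb E_k$ refer to the instance in which $k$ is good, and $\mathbb E_0$ to the instance in which the group has no good arm. Since ${\rm kl}(1/4,1/4+\delta)\le16\delta^2/3$, Pinsker's inequality gives
$$\mathbb E_kN_k\le\mathbb E_0N_k+N\sqrt{\tfrac83\delta^2\,\mathbb E_0N_k}.$$
By concavity, the average over $k$ is at most $N/K+N\sqrt{8\delta^2N/(3K)}\le3N/4$.

Let $f$ be the fraction of groups in which a play misses the good arm. We have shown that $f$ is at least $1/4$ on average. A play has shortfall at least $\delta(f-1/8)$. So some choice of good arms gives
$$R^S(\infty)\ge\frac{N\delta}8\ge\frac K{768\,\delta}\ge\frac{cD}\eta .$$

If $s_0$ is deleted, consistency is not needed and $\Delta_\star=\delta/8$. The same calculation then gives $R^S(\infty)\ge cK/\Delta_\star$. For $T\ge K$, choosing $\delta=\sqrt{K/(48T)}$ gives $R^{\rm std}(T)\ge T\delta/4\ge c\sqrt{KT}$.

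**Part (b).** Use unit rates and the following arms:

- $a_1,\dots,a_M$, with mean $1/2$;
- $z$, with mean $1/2-(M-1)\kappa$;
- $b_{l,m}$ for $1\le l\le L$ and $1\le m<M$, with mean $1/2-\kappa$.

There are three kinds of assignments:

- $s^\star=\{a_1,\dots,a_M\}$;
- the *single probes*, obtained from $s^\star$ by replacing $a_m$ with $b_{l,m}$ and $a_M$ with $z$, each with gap $\kappa$;
- the *blocks* $\{b_{l,1},\dots,b_{l,M-1},z\}$, each with gap $2\kappa(M-1)/M\ge4\kappa/3$.

The probing cost and $\Delta_{\min}$ both equal $\kappa$, and $2L/3\le D\le2L$. Since $\Delta_\star=5\kappa/4$, bounded satisficing regret implies that the expected number of block plays is finite.

Fix $l$ and raise every $b_{l,m}$ to $1/2+2\kappa$. Block $l$ becomes the unique optimum. Apply the Bretagnolle–Huber inequality to the event that block $l$ is played in more than $T/2$ slots. By consistency, the divergence between the two histories is at least $(1-o(1))\log T$.

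Each observation of a raised arm contributes at most $41\kappa^2$ to this divergence, and block plays contribute $O(1)$ in total. The single probes with index $l$ are therefore played at least $(1-o(1))\log T/(41\kappa^2)$ times in expectation. Multiplying by $\kappa$ and summing over $l$ proves the claim. ∎

## Appendix D: Proof of Theorem 4

We use one published fact about CTS with a unique optimum. There is an instance-dependent $\varepsilon>0$ such that the events
$$Q_t:=\{S_t\ne s^\star\text{ and }|\theta_i(t)-\psi_i|\le\varepsilon\text{ for all }i\in S_t\}$$
satisfy $\sum_t\mathbb P(Q_t)<\infty$. This follows from Step 4 of the proof of [22, Theorem 1], which builds on [21, Lemma 1]. The same bound appears as "Term 4" in [1, Appendix A].

Let $\mathbb P_t$ denote probability given the history before slot $t$, and put $p_t=\mathbb P_t(S_t\ne s^\star)$.

**Step 1: a shortfall requires two independent events.** Since $\Delta_\star\ge B/M$, an assignment $s$ that misses the target differs from $s^\star$ on more than $B$ UEs. Apply Lemma 6 to the pair $(s^\star,s)$ to obtain $h_1$ and $h_2$.

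If $S_t=s$, then $g(s;\theta)\ge g(h_j;\theta)$ for $j=1,2$. The identity in Lemma 6 then gives
$$g(h_1;\theta)\ge g(s^\star;\theta)\quad\text{and}\quad g(h_2;\theta)\ge g(s^\star;\theta).$$
These two events depend on the samples of disjoint sets of UEs, so they are independent under $\mathbb P_t$. Ties have probability zero, so each event implies $S_t\ne s^\star$ and has probability at most $p_t$. Hence
$$R^S(\infty)\le|\mathcal S|\ \mathbb E\sum_tp_t^2 .$$

**Step 2: the $p_t$ are square summable.** We have $p_t\le\mathbb P_t(Q_t)+\sum_ib_{i,t}$, where
$$b_{i,t}:=\mathbb P_t\big(i\in S_t,\ |\theta_i(t)-\psi_i|>\varepsilon\big).$$
By the Cauchy–Schwarz inequality, $p_t^2\le(d+1)\big(\mathbb P_t(Q_t)+\sum_ib_{i,t}^2\big)$. The first term has a finite expected sum by the fact above.

Let $q_{i,n}$ be the posterior mass outside $[\psi_i-\varepsilon,\psi_i+\varepsilon]$ after the first $n$ observations of arm $i$. Then $b_{i,t}^2\le\mathbb P_t(i\in S_t)\,q_{i,n_i(t)}$, and so
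$$\mathbb E\sum_tb_{i,t}^2\le\mathbb E\sum_t\mathbf 1\{i\in S_t\}\,q_{i,n_i(t)}\le\sum_{n\ge0}\mathbb E\,q_{i,n}.$$

After $\sigma$ successes in $n$ observations, a posterior sample exceeds $y\in[0,1]$ with probability $\mathbb P({\rm Bin}(n+1,y)\le\sigma)$. Take $y=\psi_i\pm\varepsilon$ and average over an independent $\sigma\sim{\rm Bin}(n,\psi_i)$. Hoeffding's inequality shows that $\mathbb E\,q_{i,n}$ decays exponentially in $n$. The series converges, which completes the proof. ∎
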